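# The Task Loss of a Hint Is Linear: Reciprocity and Hint Learning in Optimistic Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Hints for optimistic online learning are usually trained on an upper bound for regret, because their actual task loss is nonconvex and can be discontinuous. We show that noise in the costs makes this loss linear. For every compact decision set, regularizer, and deterministic step-size schedule, hints change the cumulative loss by the sum of their inner products with the controller's next base moves. The root-mean-square error is $O(T^{1/4})$, which is sharp, while the effect itself can have order $\sqrt T$. The law covers Markov-dependent costs and arbitrary fixed sequences with small independent perturbations. It reduces end-to-end learning of linear hint policies to online linear optimization, with task regret $O(T^{1/4}\sqrt{\log T})$ against a lower bound of $\Omega(T^{1/4})$. For stationary costs, a calibrated hint that explains a fraction $\alpha$ of the variance in each direction multiplies the leading regret of follow-the-leader by $1-2\alpha$. An amplified weighted least-squares fit is, to leading order, at least as good as every other predictor in its class in both task loss and regret remainder, even under misspecification.

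## 1 Introduction

Optimistic algorithms use a prediction of the next cost, called a hint, and have regret bounded in terms of its error (Rakhlin & Sridharan, 2013). It is natural to train hints on this bound, but a smaller bound need not give better decisions. Flaspohler et al. (2021, Appendix M.4) met this problem in practice and asked for training losses that measure more accurately what a hint does to regret.

Anonymous (2026) examines the gap for fixed-step optimistic mirror descent. That paper shows that hints have a bounded total effect at an exposed vertex. On a face, it constructs costs for which a calibrated predictor loses linearly to a saturated one. Its task-aligned loss is the nonconvex task loss itself, and its face analysis requires bounded tangential cumulative costs, which excludes independent noise. We ask what a given hint is worth under noisy costs, and which tractable loss trains it correctly.

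**Contributions.** Let $L_T(m)$ be the cumulative loss with hints $m_t$, and let $b_t$ be the action that the controller would take without a hint. For a fixed step size, our main result is

$$L_T(m)-L_T(0)=\sum_{t=1}^T\langle m_t,\;b_{t+1}-b_t\rangle+O(T^{1/4})$$

in root mean square (Theorem 1). Neither the hints nor the step size need be small, and the controller may be a discontinuous combinatorial oracle. The consequences are as follows.

- Online linear optimization on this loss competes with the best linear hint policy in hindsight, measured by actual task loss. The exponent $1/4$ is optimal for both the approximation and the learner (Theorem 3 and Proposition 4).
- For stationary costs, a hint affects the leading regret only through its covariance with the cost (Theorem 5).
- The regret remainder selects the right predictor up to one scalar gain, without realizability (Theorem 6).

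Theorem 7 computes the weights in these formulas from the geometry of the decision set.

**Relation to prior work.** Hints have been learned through regret bounds or tailored surrogates (Rakhlin & Sridharan, 2013; Bhaskara et al., 2020; Flaspohler et al., 2021). Cutkosky (2019) learns a gain from a linear loss in an unconstrained algorithm whose action is affine in the hint. Capitaine et al. (2025) study online decision-focused learning for a memoryless solver, using a nonconvex optimization oracle. Differences of solver outputs are used as gradient surrogates by McAllester et al. (2010) and Vlastelica et al. (2020). Along an online trajectory, we show that one such difference per round recovers the whole objective. Huang et al. (2017) relate hint-free follow-the-leader regret to curvature, and Mayo (2026) computes its logarithmic coefficient on $\ell_p$ balls.

The proof uses the potential formulation of Abernethy et al. (2014), splitting (Nummelin, 1978), integration by parts in the extracted noise (Bally & Caramellino, 2016), and resampling of innovations (Wu, 2005). The scale $T^{1/4}$ is classical for one-dimensional local-time approximations (Dobrushin, 1955; Jacod, 1998). Our estimate holds in every dimension and is uniform over time-varying convex potentials.

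## 2 Controller and cost process

Fix $G\ge1$ and a nonempty compact set $K\subseteq\{z\in\mathbb R^d:\|z\|\le G\}$, not necessarily convex. We write $\langle\cdot,\cdot\rangle$ for the Euclidean and trace inner products. Let $R_t:K\to(-\infty,\infty]$ be deterministic, proper, and lower semicontinuous. Choose Borel selections

$$z_t(x)\in\operatorname*{arg\,min}_{z\in K}\{\langle x,z\rangle+R_t(z)\},\qquad \Phi_t(x)=\max_{z\in K}\{-\langle x,z\rangle-R_t(z)\}.$$

The potential $\Phi_t$ is convex and $G$-Lipschitz, and $-z_t(x)\in\partial\Phi_t(x)$. With $S_t=c_1+\dots+c_t$, define the task loss and the *base move* by

$$L_T(m)=\sum_{t=1}^T\langle c_t,z_t(S_{t-1}+m_t)\rangle,\qquad \Delta_t=z_t(S_t)-z_t(S_{t-1}).$$

Taking $R_t=(R-\langle y_1,\cdot\rangle)/\eta$ gives the controller of Anonymous (2026) on a bounded domain, with $\Delta_t=b_{t+1}-b_t$. Other choices give optimistic Hedge, lazy projected gradient descent, and optimistic follow-the-leader (FTL), for which $R_t=0$.

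The environment is a Markov chain $(X_t)_{t\ge0}$ on a standard Borel space, possibly hidden and time-inhomogeneous. An *observable* is a sequence $u_t=u_t(X_t)$ defined by deterministic Borel functions. Costs are observables with $\|c_t\|\le G$.

**Assumption N (Noise and forgetting).** There are $k\in\mathbb N$, $p,r>0$, and random pairs $(X_n^*,W_n)$ such that, for every $n\ge1$ and every state $x$,

$$\Pr\big((X_{nk},\,S_{nk}-S_{(n-1)k})\in\cdot\mid X_{(n-1)k}=x\big)\ \ge\ p\,\Pr\big((X_n^*,\,W_n+U)\in\cdot\big),$$

where $U$ is uniform on $[-r,r]^d$ and independent of $(X_n^*,W_n)$.

The assumption holds with $k=2$ for i.i.d. context–cost pairs whose cost density is bounded below on some cube. It also holds with $k=2$ for an arbitrary bounded deterministic sequence plus i.i.d. uniform noise of any positive radius. For a function of a finite irreducible aperiodic chain plus such noise, it holds with $k$ large.

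A finite window of past states can be added to $X_t$ by passing to a multiple of $k$. Observable hints therefore include every fixed function of recent contexts and costs. The symbol $C$ denotes constants depending only on $d,G,k,p,r$, unless stated otherwise.

The distributional Hessian $\nabla^2\Phi_t$ is a measure with symmetric positive-semidefinite values. Put $M=4d+8$, let $\rho$ be the probability density proportional to $(1+\|y\|)^{-M}$, and define

$$J_t=\rho*\nabla^2\Phi_t,\qquad \Gamma_T=\sum_{t=1}^TJ_t(S_{t-1}),\qquad A_T=\mathbb E\operatorname{tr}\Gamma_T.$$

These quantities do not depend on the hints. The kernel $\rho$ is used only in the analysis.

## 3 Hints enter the task loss linearly

**Theorem 1 (Reciprocity of hints and costs).** *Under Assumption N, every controller and every observable hint with $\|m_t\|\le G$ satisfy*

$$\Big\|L_T(m)-L_T(0)-\sum_{t=1}^T\langle m_t,\Delta_t\rangle\Big\|_{L^2}\le C\sqrt{A_T},\tag{1}$$

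$$\Big\|L_T(m)-L_T(0)+\sum_{t=1}^T\big\langle J_t(S_{t-1}),\mathbb E[c_tm_t^\top]\big\rangle\Big\|_{L^2}\le C\sqrt{A_T}.\tag{2}$$

*Moreover,*

$$A_T\le C\sqrt T,\qquad \mathbb E\sum_{t=1}^T\sup_{\|m\|\le G}|\langle c_t,z_t(S_{t-1}+m)-z_t(S_{t-1})\rangle|\le CA_T.\tag{3}$$

*For observable hints bounded by an arbitrary $H$, the expectation of the difference in (1) has absolute value at most $C(1+H)^2\log(1+T)$.*

Equation (1) says that the cost and the hint can be exchanged in $\sum_t\langle c_t,z_t(S_{t-1}+m_t)-z_t(S_{t-1})\rangle$. The exchange can fail completely on a single round. It holds for the sum because of the following averaging statement.

**Proposition 2 (Averaging of finite differences).** *For observables $u,w$ bounded by $2G$, put*

$$F_t(u,w)=\langle u_t,z_t(S_{t-1})-z_t(S_{t-1}+w_t)\rangle-\big\langle J_t(S_{t-1}),\mathbb E[u_tw_t^\top]\big\rangle.$$

*Under Assumption N, $\|\sum_{t\le T}F_t(u,w)\|_{L^2}\le C\sqrt{A_T}$. For any $Q$ such pairs,*

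$$\mathbb E\max_{i\le Q}\Big|\sum_{t\le T}F_t(u^i,w^i)\Big|\le C\big(\sqrt{A_T\log(2Q)}+\log(2Q)\big).\tag{4}$$

*Proof outline.* Convexity bounds each finite difference of $z_t$ by the nearby Hessian mass. Decompose $\sum_tF_t$ into martingale increments, and consider the influence of the randomness at time $t-g$ on $F_t$. Resampling it shifts the cumulative cost by a small amount, while the intervening noise smooths the potential at scale $\sqrt g$. The two terms of $F_t$ cancel to first order, so only second differences of the smoothed Hessian remain. These are at most $g^{-1}$ times the $3/4$ power of the expected curvature, up to logarithms. The expected curvature is itself $O(g^{-1/2})$, which makes the influences summable. Appendices A and B contain the full proof. □

*Proof of Theorem 1.* Proposition 2 with $(u,w)=(c,m)$ gives (2). Apply it also with $(u,w)=(m,c)$. The two matrix terms agree because $J_t$ is symmetric, and subtraction gives (1). The bounds (3) follow from (9) and Lemma 10. The final assertion follows by summing (12) with $s=0$. □

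By (3), the linear separation that Anonymous (2026, Theorem 6) obtains on a simplex depends on exact cancellation of the paired costs. After adding independent uniform noise of any fixed radius, the expected gap between any two bounded policies is $O(\sqrt T)$.

## 4 A linear loss learns the best hint policy

Let $\Lambda_t\in\mathbb R^{d\times d'}$ be an observable feature matrix, available before round $t$, with operator norm at most $G$. Let $\Theta$ be a nonempty compact subset of the unit ball of $\mathbb R^{d'}$. The policy $\theta\in\Theta$ uses the hints $m_t^\theta=\Lambda_t\theta$. The features need not represent the conditional mean.

Theorem 1 suggests the training loss $\langle\gamma_t,\theta\rangle$ with $\gamma_t=\Lambda_t^\top\Delta_t$. We minimize it with the lazy leader of Kalai & Vempala (2005). Fix $\tau>0$ and draw $\xi$ uniformly from $[0,\tau)^{d'}$. On round $t$:

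1. Let $P_t$ be the unique point of the grid $\xi+\tau\mathbb Z^{d'}$ in the cube $\sum_{s<t}\gamma_s+[0,\tau)^{d'}$.
2. Choose $\theta_t\in\arg\min_{\theta\in\Theta}\langle P_t,\theta\rangle$ by a fixed rule.
3. Supply the hint $\widehat m_t=\Lambda_t\theta_t$.

The learner needs only base moves and linear optimization over $\Theta$. It never differentiates the controller.

**Theorem 3 (End-to-end learning).** *Under Assumption N, for $T\ge2$,*

$$\mathbb E\Big[L_T(\widehat m)-\inf_{\theta\in\Theta}L_T(m^\theta)\Big]\le C\sqrt{d'}\Big(\tau+\frac{A_T\log T}{\tau}\Big)+Cd'\log T.$$

*For $\tau=T^{1/4}\sqrt{\log T}$, the bound is $C\big(T^{1/4}\sqrt{d'\log T}+d'\log T\big)$.*

*Proof outline.* The learner changes its parameter $O(\sqrt{d'}A_T/\tau)$ times in expectation. A conditional version of reciprocity shows that each change adds $O(\log T)$ to the expected linearization error. For the comparator, (4) controls a net of $\Theta$, and the noise controls the discontinuities between net points. Appendix C gives the details. □

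**Proposition 4 (Optimality of the exponent).** *Run FTL on $K=[-1,1]$ with i.i.d. costs uniform on $[-1,1]$. Let the features $\Lambda_t$ be fair signs, independent of each other and of the costs, and let $\Theta=[-1,1]$.*

*(a) Every approximation of $L_T(m)-L_T(0)$ that is linear in $m$ has $L^2$ error $\Omega(T^{1/4})$ at $m^1$ or $m^{-1}$.*

*(b) Every online hint learner has expected task regret $\Omega(T^{1/4})$.*

*Proof.* Here $z(x)=-\operatorname{sgn}x$ for $x\ne0$. Almost surely the value $z(0)$ affects only the first round, so take $z(0)=1$. Put $I_t=\mathbf 1\{|S_{t-1}|<1\}$ and $Y=\sum_{t\le T}c_t^2I_t$. The local central limit theorem gives $\Pr(|S_n|<1)\asymp n^{-1/2}$ and $\sup_x\Pr(|S_n-x|<1)=O(n^{-1/2})$. Hence $\mathbb EY\asymp\sqrt T$ and $\mathbb EY^2=O(T)$.

Almost surely,

$$L_T(m^1)+L_T(m^{-1})-2L_T(0)=-2\sum_tc_tz(S_{t-1})I_t.$$

This martingale has second moment $4\mathbb EY$, whereas a linear approximation assigns it the value zero. This proves (a).

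Every online policy has expected loss zero, and $L_T(m^1)-L_T(m^{-1})=-2\sum_t\Lambda_tc_tI_t$. By the Khintchine and Hölder inequalities, the expected regret is at least

$$\mathbb E\Big|\sum_t\Lambda_tc_tI_t\Big|\ge\frac{\mathbb E\sqrt Y}{\sqrt2}\ge\frac{(\mathbb EY)^{3/2}}{\sqrt{2\,\mathbb EY^2}}=\Omega(T^{1/4}).\qquad\square$$

Independence alone does not imply Theorem 1. Take fair costs $\pm1$, $z(0)=0$, and hints $ac_t$ with $0<a<1$. The gain equals the number of visits of $S_{t-1}$ to zero. It has order $\sqrt T$ and does not depend on $a$. The noise component in Assumption N removes this lattice effect.

## 5 Covariance determines the leading regret

In Sections 5–7, Assumption N holds and the environment is *stationary*. That is, the chain is homogeneous and starts in an invariant law, $c_t=c(X_t)$, and $m_t=m(X_t)$. Write $\mu=\mathbb Ec$, $h(x)=\max_{z\in K}\langle-x,z\rangle$, and $\operatorname{Reg}_T(m)=L_T(m)+h(S_T)$. Define

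$$\begin{aligned}B_t(m)&=\Phi_t(S_t)-\Phi_t(S_{t-1}+m_t)+\langle z_t(S_{t-1}+m_t),c_t-m_t\rangle,\\ V_t(m)&=\Phi_t(S_{t-1})-\Phi_t(S_{t-1}+m_t)-\langle z_t(S_{t-1}+m_t),m_t\rangle.\end{aligned}$$

These nonnegative quantities are the prediction-error remainder and the stability term of Anonymous (2026), divided by the step size. If $\Phi_t=\Phi$ and $z_t=z$ do not depend on $t$, summation gives that paper's regret identity:

$$\operatorname{Reg}_T(m)=\Pi_T+\sum_{t\le T}\big(B_t(m)-V_t(m)\big),\qquad \Pi_T=h(S_T)-\Phi(S_T)+\Phi(0).\tag{5}$$

The term $\Pi_T$ does not involve hints, and it vanishes for FTL. We write $\approx$ for equality up to an $L^2$ error of at most $C\sqrt{1+A_T}$.

**Theorem 5 (Leading regret of a stationary hint).** *For every controller and $\|m\|\le G$,*

$$\sum_{t\le T}B_t(m)\approx\tfrac12\big\langle\Gamma_T,\mathbb E[(c-m)(c-m)^\top]\big\rangle,\qquad\sum_{t\le T}V_t(m)\approx\tfrac12\big\langle\Gamma_T,\mathbb E[mm^\top]\big\rangle.\tag{6}$$

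*If the controller does not depend on $t$, then*

$$\operatorname{Reg}_T(m)-\Pi_T\approx\tfrac12\big\langle\Gamma_T,\operatorname{Cov}(c)-2\operatorname{Cov}(c,m)\big\rangle,\tag{7}$$

*and $1+A_T\asymp1+\mathbb E[\operatorname{Reg}_T(0)-\Pi_T]$. If in addition $\operatorname{Cov}(c,m)+\operatorname{Cov}(m,c)=2\alpha\operatorname{Cov}(c)$, then*

$$\operatorname{Reg}_T(m)-\Pi_T\approx(1-2\alpha)\big(\operatorname{Reg}_T(0)-\Pi_T\big).$$

*Proof.* A convex function on a segment is the integral of any selection of its subgradients. Therefore

$$B_t(m)=\int_0^1\big\langle c_t-m_t,\;z_t(S_{t-1}+m_t)-z_t\big(S_{t-1}+m_t+v(c_t-m_t)\big)\big\rangle\,dv.$$

Apply Proposition 2 with $u=c-m$, once with $w=m+v(c-m)$ and once with $w=m$. Subtracting and integrating in $v$, with Minkowski's inequality, gives the first part of (6). Replacing $c$ by $0$ in $u$ and $w$ gives the second.

For a time-independent controller, take $u$ to be a coordinate vector and $w=c$. The finite differences telescope, so $\Gamma_T\mu\approx0$. Together with (5) and (6), this proves (7).

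Assumption N gives every unit projection of a block sum variance at least $pr^2/3$. Thus $\operatorname{Cov}(c)\succeq pr^2I/(3k^2)$. Taking expectations in (7) at $m=0$, where the left side is nonnegative, gives the comparison with $A_T$. The covariance bound also gives $|\alpha|\le C$, and the last claim follows from (7) and the symmetry of $\Gamma_T$. □

A calibrated hint satisfies $\operatorname{Cov}(c,m)=\operatorname{Cov}(m)$, so $\alpha$ is its fraction of explained variance. The leading regret of optimistic FTL therefore changes sign when the hint explains half the variance.

For the hint $m_t=c_{t-1}$, the number $\alpha$ is the lag-one autocorrelation. With centered costs and $0<\alpha<1/2$, this hint increases the squared prediction error and still reduces regret.

## 6 Regression is sufficient up to one gain

Put $\Gamma=\mathbb E\Gamma_T$ and $\langle u,w\rangle_\Gamma=\mathbb E[u^\top\Gamma w]$, with seminorm $\|\cdot\|_\Gamma$. By (6), minimizing the expected remainder is, to leading order, least squares in this seminorm. Let $\mathcal M$ be a class of bounded stationary hints that is closed under multiplication by nonnegative scalars. It need not be convex or contain the conditional mean.

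**Theorem 6 (Dominance of amplified least squares).** *Suppose $m^*$ minimizes $\|c-m\|_\Gamma$ over $\mathcal M$. For every $m\in\mathcal M$ there is $\lambda\ge1$ such that*

$$\begin{aligned}\mathbb EL_T(\lambda m^*)&\le\mathbb EL_T(m)+C\sqrt{1+A_T},\\ \mathbb E\sum_{t\le T}B_t(\lambda m^*)&\le\mathbb E\sum_{t\le T}B_t(m)+C\sqrt{1+A_T}.\end{aligned}$$

*Here $G$ is taken large enough to bound $m$ and $\lambda m^*$ as well.*

*Proof.* By (2) and (6), it suffices to obtain $\langle c,\lambda m^*\rangle_\Gamma\ge\langle c,m\rangle_\Gamma$ and $\|c-\lambda m^*\|_\Gamma\le\|c-m\|_\Gamma$. Optimality along the ray through $m^*$ gives $\langle c,m^*\rangle_\Gamma=\|m^*\|_\Gamma^2$. Comparison with the ray through $m$ then gives $\langle c,m\rangle_\Gamma\le\|m\|_\Gamma\|m^*\|_\Gamma$.

If $\langle c,m\rangle_\Gamma\le\|m^*\|_\Gamma^2$, take $\lambda=1$. Otherwise $\|m^*\|_\Gamma>0$, and we take $\lambda=\langle c,m\rangle_\Gamma/\|m^*\|_\Gamma^2$. The two inner products with $c$ then agree, and $\|\lambda m^*\|_\Gamma\le\|m\|_\Gamma$. Expanding the squares finishes the proof. □

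Suppose $\mathcal M$ consists of all linear maps of a bounded feature vector. The ordinary least-squares residual is orthogonal to each feature, so the ordinary fit is a minimizer for every $\Gamma$. One misspecified regression then serves all decision sets and controllers, and only the gain needs tuning. If $\mathbb E[m^*m^{*\top}]\succ0$, the gain in the proof is bounded uniformly in $T$.

## 7 Boundary geometry determines the weights

Let $F=\arg\min_{z\in K}\langle\mu,z\rangle$ and $h_F(y)=\max_{z\in F}\langle-y,z\rangle$. Let $\Sigma=\lim_t\operatorname{Cov}(S_t)/t$, which is positive definite, and let $\varphi_\Sigma$ be the $N(0,\Sigma)$ density. Put

$$\beta_t=\sup_{\|x\|\le(G+1)t}|\Phi_t(x)-h(x)|.$$

A bounded regularizer with step size $\eta_t$ has $\beta_t=O(1/\eta_t)$. A fixed-step log barrier on a polytope has $\beta_t=O(\log t)$, as one sees by moving a linear minimizer a fraction $1/t$ toward an interior point.

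**Theorem 7 (Universal weights and growth rate).**

*(a) If $\beta_t=o(\sqrt t)$, then $\mathbb E\Gamma_T/\sqrt T\to\Gamma_*=2\int\varphi_\Sigma(y)\,\nabla^2h_F(dy)$. When $\operatorname{conv}F$ is a polytope,*

$$\Gamma_*=\sqrt{\frac2\pi}\sum_{e}\omega_e\frac{ee^\top}{\sqrt{e^\top\Sigma e}}.$$

*The sum is over edges, each represented by the difference $e$ of its endpoints. The weight $\omega_e$ is the probability that the edge minimizes $\langle Y,\cdot\rangle$ on $\operatorname{conv}F$, for $Y\sim N(0,\Sigma)$ conditioned on $\langle Y,e\rangle=0$.*

*(b) For FTL, with $\nu_h=\operatorname{tr}\nabla^2h$ and constants that may depend on the cost process,*

$$1+A_T\asymp1+\int_{\|u-\mu\|\le1}\frac{\nu_h(du)}{(\|u-\mu\|+T^{-1/2})^d}.$$

*(c) For every controller, $\mathbb E\Gamma_T$ differs from its FTL value by at most $C\sum_{t\le T}(1+\beta_t)/t$ in norm.*

*Proof outline.* A local central limit theorem identifies the density against which $\nabla^2\Phi_t$ is integrated. At scale $\sqrt t$ around $t\mu$, the potential converges to $h_F$, which gives (a). Homogeneity of $h$ gives (b), and two integrations by parts give (c). See Appendix D. □

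Thus a hint is worth $\sqrt T\,\mathbb E[c^\top\Gamma_*m]+o(\sqrt T)$ in expectation, whichever regularizer and step size are used within the range of (a). The matrix $\Gamma_*$ is nonzero exactly when $F$ has more than one point. Part (b) resolves the remaining case for FTL. It gives a bounded total effect when $h$ is linear near $\mu$, and order $\log T$ when $\nu_h$ has a positive continuous density there.

## 8 Conclusion

Accumulated noise averages the nonlinear response of an optimistic controller. What remains is a linear loss that can be read from the controller's own moves and minimized online at a nearly optimal rate. For stationary costs, the usual remainder chooses a correct direction for the hint and can only understate its scale.

The results assume exogenous costs, full feedback, a compact decision set, and regularizers fixed in advance. The linear law concerns observable hints and the slowly changing hints of Section 4. It does not cover policies tailored to the exact cumulative cost. The constants depend on the dimension and the noise, and we have not optimized this dependence.

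## A Curvature, smoothing, and regeneration

Write $\nu_t=\operatorname{tr}\nabla^2\Phi_t$ and $\kappa_t=\operatorname{tr}J_t=\rho*\nu_t$. Put $\widehat\kappa_t=\kappa_t(S_{t-1})$ and $a_t=\mathbb E\widehat\kappa_t$, so that $A_T=\sum_{t\le T}a_t$. We omit $t$ when one potential is fixed. The Euclidean ball of radius $\delta$ about $x$ is $\mathbb B(x,\delta)$.

### A.1 Curvature bounds finite differences

**Lemma 8.** *For $\delta>0$ and $\|u\|\le\delta$,*

$$\|z(x+u)-z(x)\|\le C\delta^{1-d}\nu(\mathbb B(x,3\delta)),\qquad\nu(\mathbb B(x,\delta))\le C\delta^{d-1}.\tag{8}$$

*Consequently, for all $x,y$ and $\|u\|\le2G$,*

$$\kappa(x)\le C,\qquad\kappa(x+y)\le(1+\|y\|)^M\kappa(x),\qquad\|z(x+u)-z(x)\|\le C\kappa(x).\tag{9}$$

*Proof.* Replacing $\Phi$ by $\Phi(x+\delta\,\cdot)/\delta$ reduces (8) to $x=0$ and $\delta=1$. The convex function $f(y)=\Phi(y)-\Phi(0)+\langle z(0),y\rangle$ satisfies $0\le f(y)\le\langle y,\nabla f(y)\rangle$ almost everywhere. Its subgradients on $\mathbb B(0,1)$ have norm at most $\sup_{\mathbb B(0,2)}f$. Jensen's inequality on unit balls and integration by parts give

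$$\sup_{\mathbb B(0,2)}f\le C\int_{\mathbb B(0,3)}f\le C\int_{\mathbb B(0,3)}\langle y,\nabla f(y)\rangle\,dy=\frac C2\int(9-\|y\|^2)_+\,\nu(dy).$$

This proves the first bound. The last identity and $\|\nabla f\|\le2G$ prove the second.

For (9), cover $\mathbb R^d$ by unit balls to obtain $\kappa\le C$. The other two bounds follow from $\rho(x+y)\le(1+\|y\|)^M\rho(x)$ and from the positive lower bound for $\rho$ on $\mathbb B(0,6G)$. □

### A.2 Smoothing by independent noise

Let $q$ be the smooth density proportional to $\prod_i\exp(-1/(r^2-u_i^2))$ on $(-r,r)^d$. Its score $\nabla\log q$ is centered and has all moments. Let $Z_N$ be a sum of $N$ independent variables with density $q$, and put

$$H_N=q^{*N}*\nabla^2\Phi,\qquad\bar\kappa_N=q^{*N}*\kappa.$$

The function $\bar\kappa_N$ inherits the shift inequality in (9).

**Lemma 9.** *For $j\in\{1,2\}$, $f\in C^j$, and $N\ge j$,*

$$\|\mathbb E\nabla^jf(x+Z_N)\|\le CN^{-j/2}\|f(x+Z_N)\|_{L^{4/3}}.\tag{10}$$

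*For $N\ge3$, pointwise,*

$$\|H_N\|\le C\bar\kappa_N\le CN^{-1/2},\qquad\|\nabla^jH_N\|\le CN^{-j/2}\bar\kappa_N^{3/4},\qquad\|\nabla H_N\|\le CN^{-1}.\tag{11}$$

*Proof.* Each summand $U_l$ satisfies $\mathbb E\,\partial_if(x+Z_N)=-\mathbb E[f(x+Z_N)\,\partial_i\log q(U_l)]$. Average this identity over $\lfloor N/j\rfloor$ summands, using disjoint groups for different derivatives. The resulting weight is a product of $j$ independent averages of centered variables. Its $L^4$ norm is at most $CN^{-j/2}$, and Hölder's inequality proves (10).

Since $q\le C\rho$, we have $\|H_1\|\le C\kappa\le C$. The shift inequality gives $\bar\kappa_{N-1}\le C\bar\kappa_N$, and hence $\|H_N\|\le C\bar\kappa_N$. The remaining three bounds follow, in order, from (10) with these choices:

- $f=\rho*\nabla\Phi$, with $j=1$ and $N$ summands;
- $f=H_1$, with $N-1$ summands and the inequality $\|H_1\|^{4/3}\le C\kappa$;
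- $f=q*\nabla\Phi$, with $j=2$ and $N-1$ summands. □

### A.3 Independent innovations

Block $n$ consists of rounds $(n-1)k+1,\dots,nk$, and $n(t)$ is the block of round $t$. After decreasing $p$, we may assume that $p<1$ and that $U$ in Assumption N has density $q$.

Let $\zeta_0=X_0$ and $\zeta_n=(\varepsilon_n,U_n,\chi_n)$, with all components independent. Here $\varepsilon_n$ is Bernoulli$(p)$, $U_n$ has density $q$, and $\chi_n$ is auxiliary randomness. Generate block $n$ as follows.

- If $\varepsilon_n=1$, called a *regeneration*, draw $(X_n^*,W_n)$ using $\chi_n$. The block ends at $X_n^*$ and has cost sum $W_n+U_n$.
- If $\varepsilon_n=0$, use $\chi_n$ and the starting state to draw the final state and the cost sum from the residual law in Assumption N.

In both cases, fill in the intermediate states from their conditional law given the two end states and the cost sum. This reproduces the law of the chain and has two properties.

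**(R1)** States at block ends do not depend on any $U_j$. If $n=n(t)$, then $X_t$ does not depend on $U_1,\dots,U_{n-1}$, and $S_{t-1}$ depends on them only through the summand $\sum_{j<n}\varepsilon_jU_j$.

**(R2)** If $\varepsilon_j=1$, the states from the end of block $j$ onward are functions of $\zeta_j,\zeta_{j+1},\dots$.

Let $\mathbb E_s$ denote conditional expectation given $\zeta_0,\dots,\zeta_s$, with $\mathbb E_{-1}=\mathbb E$. Define the one-round reciprocity error

$$e_t(m)=\langle c_t,z_t(S_{t-1}+m_t)-z_t(S_{t-1})\rangle-\langle m_t,\Delta_t\rangle.$$

**Lemma 10.** *We have $a_t\le Ct^{-1/2}$. For an observable hint bounded by $H$ and $0\le s<n(t)$,*

$$|\mathbb E_se_t(m)|\le\frac{C(1+H)^2}{n(t)-s}.\tag{12}$$

*Proof.* Put $n=n(t)$, and condition on all innovations except the $U_j$ with $s<j<n$. By (R1), $c_t$ and $m_t$ are fixed and $S_{t-1}=x+Z_N$, where $N$ counts the regenerations in those blocks. For $N\ge3$, symmetry of $H_N$ shows that the conditional mean of $e_t(m)$ is

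$$\int_0^1c_t^\top\big[H_N(x+vc_t)-H_N(x+vm_t)\big]m_t\,dv.$$

By (11), its absolute value is at most $C(1+H)^2/(1+N)$. For $N<3$, this bound follows from boundedness of $z_t$. Since $N$ is binomial with $n-s-1$ trials, $\mathbb E(1+N)^{-1}\le1/(p(n-s))$, which proves (12). The same conditioning with $s=0$ gives $a_t\le C\,\mathbb E(1+N)^{-1/2}\le Ct^{-1/2}$. □

## B Proof of Proposition 2

Fix $u,w$ and a round $t$ in block $n$. Write $\Omega=\mathbb E[u_tw_t^\top]$ and $D_{s,t}=\mathbb E_sF_t-\mathbb E_{s-1}F_t$. By (9), $|F_t|\le C\widehat\kappa_t\le C$. We claim that, for $0\le s\le n$,

$$|D_{s,t}|\le C(1+n-s)^{-17/16}\big(\mathbb E_s\widehat\kappa_t+\mathbb E_{s-1}\widehat\kappa_t\big)^{1/2},\qquad|\mathbb EF_t|\le Ct^{-9/16}a_t^{1/2}.\tag{13}$$

Put $g=n-s$. The bound on $F_t$ proves the first claim for bounded $g$ and the second for bounded $t$. We may therefore assume that $g$ exceeds a suitable constant.

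### B.1 Coupling

Let $\ell=\lceil8p^{-1}\log g\rceil$. Call blocks $s+1,\dots,s+\ell$ *early*, blocks $n-\ell,\dots,n-1$ *late*, and the blocks between them *middle*. There are at least $g/2$ middle blocks. Let $N$ count their regenerations, and let $Z$ be the sum of the corresponding $U_j$. Define

$$\mathcal E_1=\{\text{an early block regenerates and }N\ge pg/4\},\qquad\mathcal E_2=\{\text{a late block regenerates}\}.$$

Both events are independent of $\zeta_0,\dots,\zeta_s$, and each fails with probability at most $Cg^{-8}$.

Use primes for the process in which $\zeta_s$ is replaced by an independent copy. Then $D_{s,t}=\mathbb E_s[F_t-F_t']$ and $\mathbb E_s\widehat\kappa_t'=\mathbb E_{s-1}\widehat\kappa_t$. By Cauchy–Schwarz, the complement of $\mathcal E_1\cap\mathcal E_2$ contributes at most

$$Cg^{-4}\big(\mathbb E_s\widehat\kappa_t+\mathbb E_{s-1}\widehat\kappa_t\big)^{1/2}.\tag{14}$$

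Write $S_{t-1}=x+Z+y$, where $x=S_{(n-\ell-1)k}-Z$ and $\|y\|\le C\ell$. On $\mathcal E_1$, property (R2) gives $\|x-x'\|\le C\ell$ and $(y',u_t',w_t')=(y,u_t,w_t)$. By (R1), none of these variables depends on the middle $U_j$, and neither do the two events.

Integrating out the middle $U_j$ therefore replaces $\widehat\kappa_t$ by $\bar\kappa:=\bar\kappa_N(x+y)$. On $\mathcal E_1$, it replaces $F_t$ and $F_t'$ by $\phi(x)$ and $\phi(x')$, where

$$\phi(x)=\langle H_N(x),u_tw_t^\top-\Omega\rangle+\psi(x)$$

and

$$\begin{aligned}\psi(x)={}&\int_0^1u_t^\top\big[H_N(x+y+vw_t)-H_N(x)\big]w_t\,dv\\&-\int\big\langle H_N(x+y+\xi)-H_N(x),\Omega\big\rangle\rho(\xi)\,d\xi.\end{aligned}$$

### B.2 The leading term cancels

The matrices $\mathbf 1_{\mathcal E_1}H_N(x)$ and $\mathbf 1_{\mathcal E_1}H_N(x')$ depend only on innovations before the late blocks, including the resampled one. By (11) and the shift inequality, their norms are at most $C\ell^M\bar\kappa$.

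By (R2), $\mathbf 1_{\mathcal E_2}(u_tw_t^\top-\Omega)$ depends only on $\zeta_{n-\ell},\dots,\zeta_n$, so it is independent of those earlier innovations. Its mean has norm at most $C\Pr(\mathcal E_2^c)\le Cg^{-8}$, because $u_tw_t^\top-\Omega$ is bounded and centered. The leading terms of $\phi(x)$ and $\phi(x')$ therefore each contribute at most

$$C\ell^Mg^{-8}\,\mathbb E_s\widehat\kappa_t.\tag{15}$$

### B.3 The remainder is a second difference

The difference $\psi(x)-\psi(x')$ averages bounded linear functionals of

$$H_N(x+a)-H_N(x)-H_N(x'+a)+H_N(x'),\qquad a=y+\xi,$$

where either $\xi=vw_t$ or $\xi$ has density $\rho$. The norm of this expression is at most $C\|a\|\|x-x'\|$ times the supremum of $\|\nabla^2H_N\|$ on the parallelogram with these four vertices. That parallelogram lies within distance $C\ell+\|\xi\|$ of $x+y$. On $\mathcal E_1$, (11) and the shift inequality bound the norm by

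$$C\ell^M(1+\|\xi\|)^{1+3M/4}\,g^{-1}\bar\kappa^{3/4}.$$

This is integrable against $\rho$, since $1+3M/4-M=-d-1$. The same argument with first differences bounds $\psi(x)$ itself. Using $\bar\kappa^{1/4}\le Cg^{-1/8}$ from (11), we obtain

$$|\psi(x)-\psi(x')|\le C\ell^Mg^{-9/8}\bar\kappa^{1/2},\qquad|\psi(x)|\le C\ell^Mg^{-5/8}\bar\kappa^{1/2}.\tag{16}$$

Jensen's inequality gives $\mathbb E_s\bar\kappa^{1/2}\le(\mathbb E_s\widehat\kappa_t)^{1/2}$, and $\ell^M\le Cg^{1/16}$. Equations (14)–(16) prove the first bound in (13). For the second, take $s=0$, estimate $F_t$ alone using the bound on $|\psi(x)|$, and take expectations. In this case $g=n\ge t/k$.

### B.4 Summation

By (13) and Cauchy–Schwarz, $\sum_{t\le T}|\mathbb EF_t|\le C\sqrt{A_T}$. The centered sum $Y=\sum_{t\le T}(F_t-\mathbb EF_t)$ has martingale increments $D_s=\sum_{t\le T,\,n(t)\ge s}D_{s,t}$. The weights in (13) are summable, so $|D_s|\le C$. Cauchy–Schwarz also gives

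$$\mathbb E_{s-1}D_s^2\le v_s:=C\sum_{t\le T,\ n(t)\ge s}(1+n(t)-s)^{-17/16}\,\mathbb E_{s-1}\widehat\kappa_t.$$

The variable $W=\sum_sv_s$ has mean at most $CA_T$. Orthogonality of the increments proves the $L^2$ bound.

The variable $W$ does not depend on $(u,w)$. For $0<\lambda\le1/C$, the inequality $e^a\le1+a+a^2$ on $[-1,1]$ gives $\mathbb E\exp(\pm\lambda Y-\lambda^2W)\le1$. Summing over the $2Q$ signed pairs and applying Jensen's inequality yields

$$\mathbb E\max_{i\le Q}|Y^i|\le\lambda\,\mathbb EW+\lambda^{-1}\log(2Q).$$

Optimizing over $\lambda$ and restoring the means proves (4). □

## C Proof of the learning bound

Since $L_T(m)=L_T(0)+\sum_t\langle m_t,\Delta_t\rangle+\sum_te_t(m)$, the task regret is at most

$$\Big[\sum_t\langle\gamma_t,\theta_t\rangle-\min_\theta\sum_t\langle\gamma_t,\theta\rangle\Big]+\sum_te_t(m^{\theta_t})+\sup_\theta\Big|\sum_te_t(m^\theta)\Big|.\tag{17}$$

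### C.1 Linear regret and switches

This step follows Kalai & Vempala (2005). Condition on the environment, which determines every $\gamma_t$. The point $P_t$ is uniform on its cube, and $\Pr(P_{t+1}\ne P_t)\le\|\gamma_t\|_1/\tau$. By (9), $\|\gamma_t\|_1\le C\sqrt{d'}\,\widehat\kappa_t$. The number $N_{\rm sw}$ of rounds $t\le T$ with $\theta_{t+1}\ne\theta_t$ therefore satisfies

$$\mathbb EN_{\rm sw}\le C\sqrt{d'}A_T/\tau.$$

The parameter $\theta_{t+1}$ has the same conditional law as the minimizer $\widetilde\theta_t$ for $\xi+\gamma_1+\dots+\gamma_t$. With $\gamma_0=\xi$, induction gives $\sum_{t=0}^T\langle\gamma_t,\widetilde\theta_t\rangle\le\min_\theta\sum_{t=0}^T\langle\gamma_t,\theta\rangle$. Removing the terms with $t=0$ costs at most $2\tau\sqrt{d'}$. Replacing $\theta_{t+1}$ by $\theta_t$ costs at most $C$ per switch. The first term of (17) thus has mean at most $2\tau\sqrt{d'}+C\,\mathbb EN_{\rm sw}$.

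### C.2 Linearization along the learned policy

Write

$$\sum_te_t(m^{\theta_t})=\sum_te_t(m^{\theta_1})+\sum_{j=2}^T\mathbf 1\{\theta_j\ne\theta_{j-1}\}\sum_{t=j}^T\big[e_t(m^{\theta_j})-e_t(m^{\theta_{j-1}})\big].$$

Conditioning on $\xi,\zeta_0,\dots,\zeta_{n(j)}$ fixes $\theta_j$ and $\theta_{j-1}$. At most $k$ terms of the inner sum lie in block $n(j)$, and they are bounded. By (12), the others have total conditional mean at most $C\log T$ in absolute value. The sum with $\theta_1$ is treated in the same way, with $s=0$. The second term of (17) therefore has mean at most $C(1+\mathbb EN_{\rm sw})\log T$.

### C.3 Uniformity over comparators

Choose a $1/T$-net of $\Theta$ with $Q\le(3T)^{d'}$ points. Since $e_t(m)=F_t(m,c)-F_t(c,m)$, (4) bounds the expected maximum over the net by $C(\sqrt{d'A_T\log T}+d'\log T)$.

Put $\delta=G/T$. For a net point $\theta^\circ$, define

$$O_t=\delta^{1-d}\nu_t\big(\mathbb B(S_{t-1}+m_t^{\theta^\circ},3\delta)\big).$$

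By (8), $O_t\le C$, and every $\theta$ within $1/T$ of $\theta^\circ$ satisfies $|e_t(m^\theta)-e_t(m^{\theta^\circ})|\le C(O_t+\delta)$. For every $a\in\mathbb R^d$, Fubini's theorem and (8) give

$$\delta^{1-d}\int\nu_t(\mathbb B(a+u,3\delta))\,q(u)\,du\le C\delta.$$

If a regeneration occurs strictly between blocks $s$ and $n(t)$, we can integrate out its noise by (R1). Hence, for $n(t)>s$,

$$\mathbb E_sO_t\le C\delta+C(1-p)^{n(t)-s-1}.$$

It follows that $\mathbb E_{n(j)}\sum_{t=j}^TO_t\le C_0$ for all $j$, with $C_0$ depending only on $d,G,k,p,r$. Ordering the indices and conditioning repeatedly gives $\mathbb E(\sum_tO_t)^i\le i!\,C_0^i$. Thus $\mathbb E\exp(\sum_tO_t/(2C_0))\le2$, and the maximum of $\sum_tO_t$ over the net has mean at most $2C_0\log(2Q)$.

The third term of (17) therefore has mean at most $C(\sqrt{d'A_T\log T}+d'\log T)$. Since $2\sqrt{A_T\log T}\le\tau+A_T\log T/\tau$, adding the three bounds proves Theorem 3. □

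## D Proof of the geometric formulas

### D.1 A local limit estimate

Let $N$ count the regenerations before block $n(t)$. The event $\mathcal G_t=\{N\ge pt/(2k)\}$ fails with probability at most $Ce^{-t/C}$. For an independent $\xi$ with density $\rho$, let $f_t$ be the density of $(S_{t-1}+\xi-t\mu)/\sqrt t$ restricted to $\mathcal G_t$. We show that

$$f_t(y)\le C(1+\|y\|)^{-d-1},\qquad f_t\to\varphi_\Sigma\ \text{ locally uniformly}.\tag{18}$$

Fourier inversion gives $\|q^{*N}\|_\infty\le CN^{-d/2}$ and $\|\nabla q^{*N}\|_\infty\le CN^{-(d+1)/2}$. If $Z_N=x$, one half of the sum has norm at least $\|x\|/2$. Applying Hoeffding's inequality to that half and the density bound to the other gives $q^{*N}(x)\le CN^{-d/2}e^{-\|x\|^2/(CN)}$.

By (R1), $S_{t-1}=Y+Z_N$, where $Y$ does not depend on the extracted noise. By (R2), resampling one innovation changes $S_{t-1}$ by at most $C$ times a geometric waiting time. The martingale increments of $S_{t-1}$ are therefore bounded. Azuma's inequality, applied to $S_{t-1}$ and to $Z_N$, bounds each fixed moment of $\|Y-t\mu\|/\sqrt t$ uniformly in $t$. Now

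$$f_t(y)=t^{d/2}\,\mathbb E\big[\mathbf 1_{\mathcal G_t}\,q^{*N}(t\mu+\sqrt t\,y-Y-\xi)\big].$$

The inequality $1+\|y\|\le(1+\|y-a\|)(1+\|a\|)$ and the finiteness of $\mathbb E\|\xi\|^{d+1}$ prove the bound in (18). The same formula shows that the $f_t$ are uniformly Lipschitz.

Property (R2) makes the costs $\phi$-mixing at a geometric rate. A bounded stationary sequence with $\sum_n\phi_n^{1/2}<\infty$ satisfies the central limit theorem with its long-run variance (Billingsley, 1968, Theorem 20.1). Applying this to each projection shows that $f_t(y)\,dy$ converges weakly to $N(0,\Sigma)$. The uniform density bound forces $\Sigma\succ0$, and equicontinuity gives the locally uniform convergence.

### D.2 The limiting weights

Put $\Psi_t(y)=t^{-1/2}[\Phi_t(t\mu+\sqrt t\,y)-\Phi_t(t\mu)]$. A change of variables gives

$$\mathbb EJ_t(S_{t-1})=t^{-1/2}\int f_t(y)\,\nabla^2\Psi_t(dy)+O(e^{-t/C}).\tag{19}$$

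If $\beta_t=o(\sqrt t)$, then $\Psi_t(y)=h(\sqrt t\mu+y)-h(\sqrt t\mu)+o(1)$. This tends to the directional derivative of $h$ at $\mu$, which is $h_F(y)$. The $\Psi_t$ are convex and $G$-Lipschitz, so their Hessian measures converge vaguely and obey the growth bound in (8). That bound and (18) make the tails in (19) uniformly small. The integral therefore tends to $\Gamma_*/2$, and summation proves the limit in (a).

For a polytope, $\nabla^2h_F$ is the sum over edges of $ee^\top/\|e\|$ times surface measure on the cone of directions minimized by that edge. This cone lies in $e^\perp$, and the integral of $\varphi_\Sigma$ over it is $\omega_e\|e\|/\sqrt{2\pi e^\top\Sigma e}$. This gives the edge formula.

### D.3 Growth rate and comparison of controllers

For FTL, homogeneity gives $\nu_h(tE)=t^{d-1}\nu_h(E)$ for Borel sets $E$. Thus (19) becomes

$$a_t=t^{d/2-1}\int f_t\big(\sqrt t(u-\mu)\big)\,\nu_h(du)+O(e^{-t/C}).$$

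Write $b=\|u-\mu\|$. By (18), $\sum_{t\le T}t^{d/2-1}f_t(\sqrt t(u-\mu))$ is at most $C\min\{T,b^{-2}\}^{d/2}$ for $b\le1$, and at most $Cb^{-d-1}$ for $b>1$. The region $b>1$ contributes $O(1)$ by (8).

For all large $t$, (18) also bounds $f_t$ below on the unit ball. Keeping the terms with $t\le\min\{T,b^{-2}\}$ gives the matching lower bound for $b\le1$, up to an additive constant. Since $\nu_h(\mathbb B(\mu,1))\le C$, this proves (b).

For (c), put $f=\rho*(\Phi_t-h)$. Both potentials are $G$-Lipschitz, so $|f(S_{t-1})|\le\beta_t+C$. Condition on everything except $Z_N$. Use (10) with $j=2$ when $N\ge2$, and $\|\nabla^2f\|\le C$ otherwise. This gives

$$\|\mathbb E\nabla^2f(S_{t-1})\|\le C(1+\beta_t)\,\mathbb E(1+N)^{-1}\le C(1+\beta_t)/t.$$

Summing over $t$ completes the proof of Theorem 7. □
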